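# The Price of a Long List of Attacker Profiles in Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A defender who does not know how her attacker behaves can list $K$ candidate profiles and learn online which one is correct. The known horizon-free guarantee needs the candidates to be well separated, which a fine list is not. We ask what a long list costs when no separation is assumed, and we answer up to constants for Subjective Utility Quantal Response (SUQR) attackers. The answer is decided by the number of distinct target values. With two or three, a list of two profiles can force regret of order $\sqrt N$ in $N$ rounds. With four or more, every optimal commitment identifies the attacker, and the minimax regret has order $\ln\min\{K,N\}$. In this case Follow the Belief has worst-case regret of order $\min\{K,\ln N\}$, whereas Follow the Regret has regret $O(\ln K)$ at every look-ahead depth, exact backward induction included. For attackers who weigh $p$ target features, the generic threshold is $2p+3$ targets.

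## 1 INTRODUCTION

In a security game, a defender commits to a randomized patrol and an attacker reacts to it. The best commitment depends on the attacker's behaviour, which is seldom known. Bisi et al. (2017) proposed to list $K$ behavioural profiles and to identify the true one during play. They gave two algorithms. *Follow the Belief* (FB) best responds to the most likely profile. *Follow the Regret* (FR) plans $h$ rounds ahead on its beliefs.

They proved that FB has bounded regret if the profiles are separated at every commitment it may play, with a bound involving the inverse squared separations. They left FR without a bound, and their experiments found no significant difference between the two algorithms.

Someone must write the list. A defender who fears omitting the true attacker will add profiles, and these will be ever closer to each other. We therefore ask *how much regret a list of $K$ profiles can cause when nothing is assumed about their separation*. We study the SUQR profiles used by Bisi et al.

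**Original contributions** Let $d$ be the number of distinct target values. For every value vector, and every sufficiently large compact convex range of SUQR parameters, we obtain the following worst-case orders of regret.

| | $d\in\{2,3\}$ | $d\ge4$ |
|---|---|---|
| Best policy | $\sqrt N$ | $\ln\min\{K,N\}$ |
| FB | $N$ | $\min\{K,\ln N\}$ |
| FR | $N$, at each fixed depth | $\ln K$ for $N\ge K$, uniformly in the depth |

Thus, for $d\ge4$, FR is optimal in $K$, and FB is exponentially worse over long horizons. Two ideas drive the result. First, optimal coverage is never an affine function of value when $d\ge4$, and only affine coverage hides information. Second, the reply to any commitment can then be simulated exactly from a few replies to any optimal commitment. This limits how much a Bayesian planner can gain by exploring, however far it looks ahead.

## 2 RELATED WORKS

SUQR is due to Nguyen et al. (2013). Haghtalab et al. (2016) learn such models from three suitably different commitments chosen for that purpose. For logit followers with linear utilities, a class containing SUQR, Chen et al. (2023) obtain $\tilde O(\sqrt N)$ regret. Zhang (2026) proves that this rate is minimax optimal over such games. Bergerault et al. (2026) show that a fixed commitment may fail to reveal what the leader needs, and they design exploratory ones. We determine in which SUQR security games the square-root rate is necessary, and we obtain the optimal logarithmic rate in the others.

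Slivkins et al. (2025) and Karajgikar et al. (2026) characterize the success of greedy learning through identifiability conditions, with instance-dependent bounds. In pricing, Broder and Rusmevichientong (2012) show that an uninformative price causes $\sqrt N$ regret, while a separation assumption gives $\ln N$. Harrison et al. (2012) show that myopic Bayesian pricing can stall. Our proofs of Theorem 3 and of the $\ln N$ bound for FB follow these pricing arguments. Our contribution there is to decide from the target values which case occurs.

In passive prediction, the most likely hypothesis can be exponentially worse than the Bayes mixture (Poland and Hutter, 2006). We use the classical $\ln K$ bound on the mixture's log loss. FR, however, plans ahead and influences its own data. Worst-case guarantees for exact Bayesian planning are scarce: Lattimore (2016) gives one for two-armed Gaussian bandits, and Komiyama (2022) gives a negative result for best-arm identification. Our analysis uses Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005), which to our knowledge have not served this purpose before.

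## 3 PROBLEM FORMULATION

There are $M\ge2$ targets, with values $v_m\in(0,1]$ and features $\phi_m\in\mathbb R^p$ that affinely span $\mathbb R^p$, where $p\ge1$. A *profile* is a pair $\theta=(\alpha,\beta)\in(0,\infty)\times\mathbb R^p$. When the defender commits to $\sigma$ in the simplex $\Delta_M$, profile $\theta$ attacks target $m$ with probability

$$q_\theta(\sigma)_m\propto\exp(-\alpha\sigma_m+\langle\beta,\phi_m\rangle).$$

The defender's expected loss is $\ell_\theta(\sigma)=\sum_m q_\theta(\sigma)_m v_m(1-\sigma_m)$. Her one-round regret is $r_\theta(\sigma)=\ell_\theta(\sigma)-\min\ell_\theta\in[0,1]$.

The *standard game* is that of Bisi et al.: $p=1$ and $\phi_m=v_m$. Their third parameter $\gamma$ cancels. We assume $d\ge2$, since for $d=1$ uniform coverage is always optimal.

Fix a compact convex set $\Theta$ of profiles. The defender knows a finite list $\mathcal A\subset\Theta$ containing the true profile $\theta^*$. In round $n$ she commits to $\sigma_n$ and observes a reply $j_n\sim q_{\theta^*}(\sigma_n)$. The pseudo-regret of a policy $\mathfrak U$ is $R_N(\mathfrak U)=\mathbb E\sum_{n\le N}r_{\theta^*}(\sigma_n)$.

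**Definition 1.** *For $K,N\ge2$, the worst-case and minimax regrets are*

$$R(\mathfrak U;K,N)=\sup_{|\mathcal A|\le K}\max_{\theta^*\in\mathcal A}R_N(\mathfrak U),\qquad R^*(K,N)=\sup_{|\mathcal A|\le K}\inf_{\mathfrak U}\max_{\theta^*\in\mathcal A}R_N(\mathfrak U).$$

*The infimum allows randomized policies and arbitrary commitments.*

Norms are Euclidean. The constants $c,C>0$ may change from line to line. They depend only on $(v,\phi,\Theta)$, and never on the list, $K$, $N$ or the depth of FR. The symbol $\asymp$ denotes equality up to such constants.

## 4 ANALYSED ATTACKER PROFILES

All proofs are in Appendix A.

### 4.1 BEST RESPONSES

Write $u_m=v_m(1-\sigma_m)$. Suppressing $(\theta,\sigma)$, the marginal gain from covering target $m$ is

$$g_m:=-\partial\ell/\partial\sigma_m=q_m\,[v_m+\alpha(u_m-\ell)].\tag{1}$$

The next lemma is a quantitative form of the hidden convexity found by Yang et al. (2012).

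**Lemma 1** (Regularity). *Each profile has a unique best response $s(\theta)$. It is the only commitment at which every covered target maximizes $g_m$, and there $\max_m g_m\ge\min_m v_m/M$. For $\theta,\theta'\in\Theta$ and $\sigma\in\Delta_M$,*

$$r_\theta(\sigma)\ge c|\sigma-s(\theta)|^2,\qquad|s(\theta)-s(\theta')|\le C|\theta-\theta'|,\qquad r_\theta(s(\theta'))\le C|\theta-\theta'|^2.$$

### 4.2 COMMITMENTS THAT HIDE THE ATTACKER

If $\sigma_m=\langle a,\phi_m\rangle+a_0$ for all $m$, then the profiles $\theta+t(1,a)$ all reply to $\sigma$ in the same way. Greater fear of coverage is exactly offset by greater attraction to the covered targets.

**Definition 2.** *A commitment of this form is* blind*. The game is* revealing *if no $s(\theta)$ with $\theta\in\Theta$ is blind. A profile $\theta$ is a* trap *if $s(\theta)$ is blind and $q_\theta(s(\theta))_m v_m$ is not constant over the covered targets.*

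The last condition ensures that the profiles confused with a trap need a different commitment.

**Theorem 1** (Four distinct values). *Consider a standard game.*

*(a) If $d\ge4$, no profile has a blind best response.*

*(b) If $d\in\{2,3\}$, there is a trap.*

No genericity is required here. When the features are unrelated to the defender's values, the threshold is as follows.

**Theorem 2** (General features). *Suppose that any $p+1$ of the feature vectors are affinely independent.*

*(a) If $M\ge2p+3$, then for almost every $v$ no profile has a blind best response.*

*(b) If $M\le2p+2$, there is a trap for every $v$ in a nonempty open set.*

## 5 IDENTIFYING THE ATTACKER

FB and FR start from the uniform belief on $\mathcal A$, update it by Bayes' rule, and play only commitments in $s(\mathcal A)$. FB plays the best response to a profile of largest belief.

FR($h$) computes an adaptive plan of least expected regret, under the current belief, for the next $h$ rounds (fewer near the end of the game). It then plays the plan's first commitment. This is what the recursion in Algorithms 2 and 3 of Bisi et al. computes. Ties are broken arbitrarily.

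We begin with the limits that apply to every policy.

**Theorem 3** (Regret with a trap). *Suppose that the interior of $\Theta$ contains a trap.*

*(a) $R^*(K,N)\asymp\sqrt N$ for all $K\ge2$.*

*(b) There is a two-profile instance on which $\liminf_N R_N/N>0$, both for FB and for FR($h$) with any fixed $h$.*

**Theorem 4** (General lower bound). *If $s$ is not constant on $\Theta$, then $R^*(K,N)\ge c\ln\min\{K,N\}$.*

### 5.1 FOLLOW THE BELIEF

**Theorem 5** (FB pseudo-regret). *In a revealing game, $R(\mathrm{FB};K,N)\le C\min\{K,\ln N\}$. If $s$ is not constant on $\Theta$, this bound is tight up to a constant.*

The hard lists approach the true profile geometrically. FB pays a constant at each scale, because sampling noise keeps promoting a neighbour of the true profile. The $\ln N$ upper bound also holds, with the same proof, if FB maximizes the likelihood over all of $\Theta$.

### 5.2 FOLLOW THE REGRET

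A planner may accept a loss now in exchange for information that pays over $h$ rounds, so direct estimates deteriorate with $h$. The following lemma avoids this.

**Lemma 2** (Simulating replies). *In a revealing game, let $\sigma'\in s(\Theta)$ and $\sigma\in\Delta_M$. There is a randomized procedure, not depending on $\theta$, with the following property for every $\theta\in\Theta$. It reads independent samples from $q_\theta(\sigma')$ and outputs an exact sample from $q_\theta(\sigma)$. The expected number of samples read is at most $1+C|\sigma-\sigma'|$.*

Whatever the planner hopes to learn from $\sigma$, it could learn by playing $\sigma'$ for slightly more than one round on average. It will therefore pay only slightly more for $\sigma$ than for $\sigma'$. The simulation appears only in the analysis, and FR itself is unchanged.

**Theorem 6** (FR pseudo-regret). *In a revealing game, $R(\mathrm{FR}(h);K,N)\le C\ln K$ for all $N$ and all $h\ge1$, including $h=N$.*

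### 5.3 THE STANDARD GAME

**Corollary 1** (Classification). *For every standard game there is a box $\Theta_0$ such that the table in Section 1 holds whenever $\Theta\supseteq\Theta_0$. For $d\ge4$, the upper bounds hold for every $\Theta$.*

**Corollary 2** (Adding a rational attacker). *In a standard game with $d\ge4$, the upper bounds of Theorems 5 and 6 still hold if the list also contains a perfectly rational (Stackelberg) attacker with a known deterministic tie-breaking rule.*

This covers configurations $C_2$ and $C_5$ in the experiments of Bisi et al.

## 6 A WORKED EXAMPLE

Take $v=(\frac13,\frac23,1)$ and $\sigma=(0,\frac13,\frac23)$. Every profile $(\alpha,\beta)=(t,t)$ replies to $\sigma$ uniformly, and Equation (1) gives

$$g=\tfrac1{81}\,(9-t,\;18+2t,\;27-t).$$

By Lemma 1, $\sigma$ is optimal exactly when $t=3$, and $(3,3)$ is a trap. A defender who plays $\sigma$ can never find out whether she should. If $(3,3)$ is interior to $\Theta$, the minimax regret has order $\sqrt N$ even for $K=2$.

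Now add a fourth target with any new value. On every list of $K$ profiles, FR has regret $O(\ln K)$ over any horizon.

## 7 CONCLUSIONS AND FUTURE RESEARCH

With four distinct target values, the defender can refine her list of SUQR profiles at a logarithmic cost, and FR achieves this cost at any depth. FB does not, although its regret reaches order $K$ only at horizons exponential in $K$. With two or three values, both FB and fixed-depth FR can fail.

Our rates are sharp in $K$ and $N$ for a fixed game. We have not optimized the constants, which may be exponential in the size of $\Theta$ and may diverge as target values merge. Determining them remains open. So does the treatment of lists that contain stochastic attackers or omit the true profile.

## References

Bergerault, A., Kone, C., and Ramponi, G. (2026). Learning rewards in strategic games. arXiv:2610.21912.

Beskos, A., Papaspiliopoulos, O., and Roberts, G. O. (2006). Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli*, 12(6).

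Bisi, L., De Nittis, G., Trovò, F., Restelli, M., and Gatti, N. (2017). Regret minimization algorithms for the follower's behaviour identification in leadership games. In *UAI*.

Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research*, 60(4).

Chen, S., Wang, M., and Yang, Z. (2023). Actions speak what you want: Provably sample-efficient reinforcement learning of the quantal Stackelberg equilibrium from strategic feedbacks. arXiv:2307.14085.

Haghtalab, N., Fang, F., Nguyen, T. H., Sinha, A., Procaccia, A. D., and Tambe, M. (2016). Three strategies to success: Learning adversary models in security games. In *IJCAI*.

Harrison, J. M., Keskin, N. B., and Zeevi, A. (2012). Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science*, 58(3).

Karajgikar, V. S., Borrero, J. S., and Vogiatzis, C. (2026). Minimum information for bounded regret: Greedy maximum-likelihood learning with deterministic feedback. arXiv:2612.30808.

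Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM TOMACS*, 4(2).

Komiyama, J. (2022). Suboptimal performance of the Bayes optimal algorithm in frequentist best arm identification. arXiv:2202.05193.

Lattimore, T. (2016). Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. In *COLT*.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability*, 15(1A).

Nguyen, T. H., Yang, R., Azaria, A., Kraus, S., and Tambe, M. (2013). Analyzing the effectiveness of adversary modeling in security games. In *AAAI*.

Poland, J. and Hutter, M. (2006). MDL convergence speed for Bernoulli sequences. *Statistics and Computing*, 16(2).

Slivkins, A., Xu, Y., and Zuo, S. (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010.

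Yang, R., Ordóñez, F., and Tambe, M. (2012). Computing optimal strategy against quantal response in security games. In *AAMAS*.

Zhang, W. (2026). Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: Minimax regret and adaptation. arXiv:2612.04752.

## APPENDIX A: PROOFS

On the compact convex set $\Theta\times\Delta_M$, the functions $q$ and $\ell$ have bounded derivatives of each order. All attack probabilities there are at least some $q_{\min}\in(0,\frac12)$.

### A.1 PROOF OF LEMMA 1

At a minimizer over the simplex, every covered target maximizes $g_m$. Conversely, let $s$ have this property, and evaluate $q,u,\ell,g$ at $s$. Since $\sum_m g_m=\sum_m q_mv_m$, we have $\mu:=\max_m g_m\ge\min_m v_m/M>0$.

For $\sigma\in\Delta_M$, put $y_m=-\alpha(\sigma_m-s_m)$ and $Z=\sum_m q_me^{y_m}\le e^\alpha$. Then $q_\theta(\sigma)_m=q_me^{y_m}/Z$. The numbers $\alpha q_m(u_m-\ell)=g_m-q_mv_m$ sum to zero, so

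$$\alpha Z(\ell_\theta(\sigma)-\ell)=\sum_m g_m(e^{y_m}-1)+\sum_m q_mv_m(y_me^{y_m}-e^{y_m}+1).$$

If $g_m<\mu$, then $s_m=0$ and $y_m\le0$. Hence the first sum is at least $\mu\sum_m(e^{y_m}-1)\ge\mu\sum_m y_m=0$. In the second sum, $ye^y-e^y+1=\int_0^y te^t\,dt\ge e^{-\alpha}y^2/2$. This proves optimality, uniqueness and the first inequality.

Now let $s=s(\theta)$ and $s'=s(\theta')$. The function $f=\ell_\theta-\ell_{\theta'}$ is $C|\theta-\theta'|$-Lipschitz, so

$$c|s'-s|^2\le r_\theta(s')\le r_\theta(s')+r_{\theta'}(s)=f(s')-f(s)\le C|\theta-\theta'|\,|s'-s|.$$

The other two inequalities follow. ∎

### A.2 PROOF OF THEOREM 1

**(a)** Suppose that $s(\theta)_m=av_m+a_0$. A nonzero affine function has at most one root, so targets of at least three distinct values are covered. By (1), $g_m$ is a fixed positive multiple of $e^{\kappa v_m}P(v_m)$, where

$$\kappa=\beta-\alpha a,\qquad P(x)=x+\alpha\big(x(1-a_0-ax)-\ell\big).$$

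By Lemma 1, $e^{\kappa x}P(x)$ takes the same positive value at three distinct points $x>0$.

The polynomial $P$ has degree at most two, and $P(0)=-\alpha\ell<0$. It changes sign, so it is a nonconstant product of real linear factors. The set $\{x>0:P(x)>0\}$ is an interval, since otherwise $P$ would have three roots counted with multiplicity. On this interval, $\ln P$ is a constant plus one or two terms $\ln|x-x_i|$. Thus $\kappa x+\ln P(x)$ is strictly concave there and cannot take one value three times, a contradiction.

**(b)** Let the distinct values be $w_1<w_2\,(<w_3)$, with multiplicities $n_i$. In this paragraph and the next, a subscript $i$ refers to any one target of value $w_i$. Let $s$ be uniform if $d=2$, and let $s_m\propto w_3-v_m$ if $d=3$. Then $s$ is blind, with some slope $a$. It covers exactly the targets of values $w_1$ and $w_2$, and $u_1<u_2$.

Every profile $(\alpha,\kappa+\alpha a)$ replies to $s$ with $q_m\propto e^{\kappa v_m}$. As $\kappa\to-\infty$, we have $q_2/q_1\to0$, $q_3/q_2\to0$ and $\ell\to u_1$. The identity $\sum_i n_iq_i(u_i-\ell)=0$ then gives $q_1(u_1-\ell)/q_2\to-(n_2/n_1)(u_2-u_1)$. So, for very negative $\kappa$, both the numerator and the denominator of

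$$\alpha:=\frac{q_1w_1-q_2w_2}{q_2(u_2-\ell)-q_1(u_1-\ell)}$$

are positive. This choice gives $g_1=g_2$. If $d=3$, then $g_3\le q_3(1+\alpha)$ and $g_2\ge cq_2(1+\alpha)$, so $g_3<g_2$ for very negative $\kappa$. By Lemma 1, $s$ is the best response. Since $q_1w_1\ne q_2w_2$, the profile is a trap. ∎

This construction has $\beta<0$, which the model allows. Section 6 shows a trap with $\beta>0$.

### A.3 PROOF OF THEOREM 2

Put $t_m=1+\alpha(1-s_m)$, so that $g_m=q_m(v_mt_m-\alpha\ell)$ at a commitment $s$.

**(a)** Suppose that $s=s(\theta)$ is blind, and let $U$ be its set of uncovered targets. By affine independence, $|U|\le p$, and $s$ lies in an affine space of dimension $p-|U|$ determined by $U$. For $m\notin U$, Lemma 1 gives $g_m=\mu$, that is, $v_m=(\mu/q_m+\alpha\ell)/t_m$. Therefore

$$\ell=\sum_{m\notin U}\frac{(\mu+\alpha\ell q_m)(1-s_m)}{t_m}+\sum_{m\in U}q_mv_m.$$

The coefficient of $\ell$ on the right is less than one. So $\ell$, and then $v$, is a smooth function of $(s,\theta,\mu,(v_m)_{m\in U})$. These are $(p-|U|)+(p+1)+1+|U|=2p+2<M$ real parameters. The image is a null set, and there are finitely many choices of $U$.

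**(b)** Let $A,B$ be affine functions on $\mathbb R^p$, with values $A_m$ and $B_m>0$ at $\phi_m$. Define

$$v_m=\frac{1+e^{A_m}}{B_m},\qquad Z=\sum_m e^{-A_m},\qquad q_m=\frac{e^{-A_m}}Z,\qquad\omega=\frac ZM\sum_m q_mv_m,$$

$$t_m=\omega B_m,\qquad\alpha=\frac{\sum_m t_m-M}{M-1},\qquad s_m=1-\frac{t_m-1}\alpha.$$

Then $s$ is affine in $\phi$ and sums to one. When $B$ is constant, $\alpha=Z/(M-1)>0$ and $s$ is uniform. Hence, near any pair with $A$ nonconstant and $B$ constant, $\alpha$ is positive, $s$ has full support, and $q_mv_m=(1+e^{-A_m})/(ZB_m)$ is nonconstant.

Let $\beta$ be the linear part of $\alpha s-A$. Then $(\alpha,\beta)$ replies to $s$ with $q$. Moreover, $\alpha\ell=\sum_m q_mv_m(t_m-1)=\omega$, so $g_m=\omega/Z$ for all $m$. By Lemma 1, $(\alpha,\beta)$ is a trap.

It remains to find such a pair at which $(A,B)\mapsto(\ln v_m)_m$ is a submersion. Choose an affine $A^0$ that is positive on one nonempty group of targets and negative on the nonempty remainder, each group having at most $p+1$ members. At $A=\tau A^0$ and constant $B$, the differential is

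$$(A',B')\mapsto\Big(\frac{e^{A_m}}{1+e^{A_m}}A'_m-\frac{B'_m}B\Big)_m.$$

As $\tau\to\infty$, the coefficient of $A'_m$ tends to one on the first group and to zero on the second. The limit map is onto: interpolate the second group with $B'$, then the first with $A'$. So the differential is onto for large $\tau$, whatever the constant $B$. Taking $B$ large gives $v\in(0,1)^M$. ∎

### A.4 LIKELIHOOD RATIOS

Let $x_m(\sigma)=(-\sigma_m,\phi_m)$ and $\psi_\sigma(\theta)=\ln\sum_m e^{\langle\theta,x_m(\sigma)\rangle}$. The gradient and Hessian of $\psi_\sigma$ are the mean and covariance of $x_m(\sigma)$ under $q_\theta(\sigma)$. After $n$ rounds, the likelihood ratio $\Lambda_n(\theta)$ of $\theta$ against $\theta^*$ satisfies

$$\ln\Lambda_n(\theta)=\langle\theta-\theta^*,X_n\rangle-D_n(\theta),\tag{2}$$

where

$$X_n=\sum_{t\le n}\big(x_{j_t}(\sigma_t)-\nabla\psi_{\sigma_t}(\theta^*)\big),\qquad D_n(\theta)=\sum_{t\le n}\mathrm{KL}\big(q_{\theta^*}(\sigma_t)\,\|\,q_\theta(\sigma_t)\big).$$

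The function $D_n$ and its gradient vanish at $\theta^*$, and its Hessian is $\sum_t\nabla^2\psi_{\sigma_t}\preceq2C_1nI$ for a constant $C_1$. The process $X_n$ is a martingale with bounded increments. Azuma's inequality, applied to each coordinate, gives

$$\mathbb P(|X_n|\ge x)\le Ce^{-cx^2/n},\qquad\mathbb E|X_n|^2\le Cn,\qquad\mathbb E|X_n|^4\le Cn^2.\tag{3}$$

A nonzero vector $(\alpha',\beta')$ lies in the kernel of $\nabla^2\psi_\sigma$ exactly when $-\alpha'\sigma_m+\langle\beta',\phi_m\rangle$ is constant in $m$. Since the features span, this forces $\alpha'\ne0$, so $\sigma$ is blind.

In a revealing game, $s(\Theta)$ is a compact set of non-blind commitments. Hence $\nabla^2\psi_\sigma(\theta)\succeq2c_1I$ for some $c_1>0$ and all $\sigma\in s(\Theta)$, $\theta\in\Theta$. For FB and FR this yields

$$\ln\Lambda_n(\theta)\le|\theta-\theta^*|\,|X_n|-c_1n|\theta-\theta^*|^2.\tag{4}$$

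We also use the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2): for probability measures $\mathbb P,\mathbb P'$ and any event $E$,

$$\mathbb P(E^c)+\mathbb P'(E)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}.\tag{5}$$

### A.5 PROOF OF THEOREM 3

Let $\theta^0=(\alpha_0,\beta_0)$ be the trap, with $s(\theta^0)_m=\langle a,\phi_m\rangle+a_0$. Put $\theta^\varepsilon=\theta^0+\varepsilon(1,a)$ and $s^\varepsilon=s(\theta^\varepsilon)$. Then

$$q_{\theta^\varepsilon}(\sigma)_m\propto q_{\theta^0}(\sigma)_m\,e^{\varepsilon(s^0_m-\sigma_m)}.\tag{6}$$

Choose targets $i,j$ covered by $s^0$ with $q_iv_i\ne q_jv_j$, and let $H(\theta,\sigma)=g_i-g_j$. Since $H(\theta^0,s^0)=0$, Equations (1) and (6) give $H(\theta^\varepsilon,s^0)=-\varepsilon(q_iv_i-q_jv_j)/\alpha_0$.

For $\varepsilon$ at most some $\varepsilon_0>0$, we have $\theta^\varepsilon\in\Theta$, and $s^\varepsilon$ still covers $i$ and $j$. So $H(\theta^\varepsilon,s^\varepsilon)=0$. As $H$ is Lipschitz, $|s^\varepsilon-s^0|\ge c\varepsilon$.

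**(a) Lower bound.** Fix a policy for the list $\{\theta^0,\theta^\varepsilon\}$. Let $R^0,R^\varepsilon$ be its regrets and $\mathbb P^0,\mathbb P^\varepsilon$ the laws of play. By (6) and Hoeffding's lemma, the one-round divergence at $\sigma$ is at most $\varepsilon^2|\sigma-s^0|^2/2$. Lemma 1 and the chain rule give $\mathrm{KL}(\mathbb P^0\|\mathbb P^\varepsilon)\le C\varepsilon^2R^0$.

Let $E$ be the event that at least half of the commitments are closer to $s^0$ than to $s^\varepsilon$. By Lemma 1 and (5),

$$R^0+R^\varepsilon\ge cN\varepsilon^2\big(\mathbb P^0(E^c)+\mathbb P^\varepsilon(E)\big)\ge cN\varepsilon^2e^{-C\varepsilon^2R^0}.$$

Take $\varepsilon=\varepsilon_0N^{-1/4}$. Then either $R^0\ge\sqrt N$, or $R^0+R^\varepsilon\ge c\sqrt N$.

**Upper bound.** Play each of the pure commitments $e_1,e_2$ for $n=\lceil\sqrt N\rceil$ rounds. Then best respond to the most likely profile $\hat\theta$.

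A vector $(\alpha',\beta')$ in the kernels of both $\nabla^2\psi_{e_1}$ and $\nabla^2\psi_{e_2}$ makes $\alpha'(e_1-e_2)$ a constant vector. So $\alpha'=0$, and then $\beta'=0$. Hence $D_{2n}(\theta)\ge cn|\theta-\theta^*|^2$. Since $\Lambda_{2n}(\hat\theta)\ge1$, Equations (2) and (3) give $\mathbb E|\hat\theta-\theta^*|^2\le C/n$. By Lemma 1, the regret is at most $2n+CN/n\le C\sqrt N$.

**(b)** Fix $\varepsilon=\varepsilon_0$, and let $\theta^\varepsilon$ be true. Playing $s^0$ leaves the belief unchanged. Let $b$ be the belief in $\theta^\varepsilon$. FB plays $s^0$ when $b<1/2$. FR($h$) plays $s^0$ when $hb<(1-b)\,r_{\theta^0}(s^\varepsilon)$, because repeating $s^0$ then costs less than any plan that starts with $s^\varepsilon$.

The vector $s^0-s^\varepsilon$ is nonzero and sums to zero. By (6), some reply to $s^\varepsilon$ is therefore strictly more likely under $\theta^0$. Some finite number $T$ of such replies brings $b$ below the relevant threshold. Draw the successive replies to $s^\varepsilon$ in advance. With probability at least $q_{\min}^T$, the first $T$ all equal this reply, and then $s^\varepsilon$ is played at most $T$ times. Thus $R_N\ge q_{\min}^T(N-T)\,r_{\theta^\varepsilon}(s^0)$. ∎

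### A.6 PROOF OF THEOREM 4

**Lemma 3.** *If $s$ is not constant on $\Theta$, there is a segment $\theta(t)=\theta(0)+tz\in\Theta$, with $|z|=1$ and $0\le t\le\rho$ for some $\rho>0$, on which $|s(\theta(t))-s(\theta(t'))|\ge c|t-t'|$.*

*Proof.* Join two profiles that have different best responses. Along this segment, $s^t:=s(\theta(t))$ is Lipschitz and nonconstant. It thus has a derivative $\xi\ne0$ at some interior point, which we call $t=0$. The vector $\xi$ sums to zero. It vanishes off the support of $s^0$, because those coordinates are at their minimum.

Let $G(t,\sigma)=\langle\xi,\nabla\ell_{\theta(t)}(\sigma)\rangle$. For small $t$, the support of $s^0$ remains covered, so $G(t,s^t)=0$ by Lemma 1. Differentiating gives $\partial_tG(0,s^0)=-\xi^\top\nabla^2\ell_{\theta(0)}(s^0)\,\xi$. This is negative, by the quadratic growth in Lemma 1 along the feasible directions $\pm\xi$. Hence, for small $t$ and $t'$,

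$$c|t-t'|\le|G(t,s^t)-G(t',s^t)|=|G(t',s^{t'})-G(t',s^t)|\le C|s^t-s^{t'}|.\qquad∎$$

Let $J=\min\{K,N\}$, and list the profiles $\theta(\rho k/J)$ for $k=1,\dots,J$. Fix a round $n\le J$ and put $i=\lceil J/(2\sqrt n)\rceil$.

Profiles $k$ and $k+i$ are at a distance between $\rho/(2\sqrt n)$ and $\rho/\sqrt n$. Under any policy, the laws they induce on $\sigma_n$ therefore have divergence at most $C_1\rho^2$. By Lemma 3, their best responses are at least $c/\sqrt n$ apart. Apply (5) to the event that $\sigma_n$ is closer to the first best response. By Lemma 1, the two expected regrets in round $n$ sum to at least $c/n$.

There are $J-i\ge J/3$ such pairs, and each profile belongs to at most two. So the regret in round $n$, averaged over the list, is at least $c/n$. Summing over $n\le J$ gives $c\ln J$. ∎

### A.7 PROOF OF THEOREM 5

**Upper bound.** Let $\hat\theta_n$ be the choice of FB after $n\ge1$ rounds, and put $\delta_k=|\theta_k-\theta^*|$ for $\theta_k\in\mathcal A$. Since $\Lambda_n(\hat\theta_n)\ge1$, Equation (4) gives $|\hat\theta_n-\theta^*|\le|X_n|/(c_1n)$. By (3),

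$$\mathbb E|\hat\theta_n-\theta^*|^2\le C\min\Big\{\frac1n,\ \sum_k\delta_k^2e^{-cn\delta_k^2}\Big\}.$$

Now apply Lemma 1 and sum over $n$, using $\sum_{n\ge1}\delta^2e^{-cn\delta^2}\le1/c$.

**Lower bound.** On the segment of Lemma 3, list $\theta^*=\theta(0)$ and $\theta(\rho2^{-k})$ for $k=0,\dots,K-2$. Let $Y_n=\langle z,X_n\rangle$. It has mean zero, $\mathbb EY_n^2\ge2c_1n$ and $\mathbb EY_n^4\le Cn^2$. By Hölder's inequality,

$$2\,\mathbb EY_n^+=\mathbb E|Y_n|\ge(\mathbb EY_n^2)^{3/2}(\mathbb EY_n^4)^{-1/2}\ge c\sqrt n.$$

The Paley–Zygmund inequality for $Y_n^+$ gives $\mathbb P(Y_n\ge c_2\sqrt n)\ge c$ for some $c_2>0$. On this event, (2) shows that $\Lambda_n(\theta(t))$ is strictly increasing for $0\le t<\tau_n:=c_2/(2C_1\sqrt n)$.

Suppose that $\rho2^{-(K-2)}<\tau_n\le\rho$, which holds for $C\le n\le c4^K$. Then the list has a point with $t\in[\tau_n/2,\tau_n)$, and this point is more likely than all smaller ones. So FB selects some $t\ge\tau_n/2$ and, by Lemmas 1 and 3, pays at least $c/n$.

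Summing over $n$ gives $R(\mathrm{FB};K,N)\ge c\min\{K,\ln N\}-C$. Theorem 4 gives $R(\mathrm{FB};K,N)\ge c$, which absorbs the additive constant. ∎

### A.8 PROOF OF LEMMA 2

A *$y$-coin* shows heads with probability $y$. We use the following theorem of Nacu and Peres (2005).

> Let $I\subset(0,1)$ be a closed interval and let $f:I\to(0,1)$ be real analytic. There is one algorithm that, for every $y\in I$, turns independent tosses of a $y$-coin into a toss of an $f(y)$-coin. The number $T$ of tosses it uses has exponential tails.

The mean of $T$ is bounded uniformly on $I$. Indeed, $\mathbb P_{y'}(T>n)\le\max\{y'/y,(1-y')/(1-y)\}^n\,\mathbb P_y(T>n)$, so the tail bound is locally uniform, and $I$ is compact. Below, every toss uses fresh samples, so expected costs compose by Wald's identity.

**Step 1: a coin with bias proportional to $\alpha$.** Write $Q=q_\theta(\sigma')$. Testing whether a sample equals $m$ gives a $Q_m$-coin. Let $B=1-\ln q_{\min}$. Applying the theorem to $f(y)=-\ln y/B$ on $[q_{\min},1-q_{\min}]$ gives $y_m$-coins, where $y_m=-\ln Q_m/B$.

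Let $\pi\in\mathbb R^M$ be the component of $\sigma'$ orthogonal to all vectors $(\langle a,\phi_m\rangle+a_0)_m$. As the game is revealing, $|\pi|\ge c$ on the compact set $s(\Theta)$. Put $w=\pi/|\pi|^2$. Since $-\ln Q_m$ equals $\alpha\sigma'_m$ plus an affine function of $\phi_m$,

$$\sum_m w_m=0,\qquad\sum_m w_my_m=\alpha/B.$$

Let $[\alpha_{\min},\alpha_{\max}]$ be the range of $\alpha$ on $\Theta$. Choose a constant $W$ such that $W\ge\sum_m|w_m|$ for all $\sigma'\in s(\Theta)$ and $A:=BW>4\alpha_{\max}$.

With probability $|w_m|/W$, toss the $y_m$-coin, reversing its outcome if $w_m<0$. With the remaining probability, toss a fair coin. The result is a $(\frac12+\alpha/A)$-coin. Applying the theorem to $f(y)=y-\frac12$ on $[\frac12+\alpha_{\min}/A,\frac34]$ gives an $(\alpha/A)$-coin. Only two fixed functions were used, so a toss costs at most $C$ samples on average, uniformly in $\theta$ and $\sigma'$.

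**Step 2: rejection sampling.** Let $\epsilon=|\sigma-\sigma'|$ and

$$t_j=(\sigma_j-\sigma'_j)-\min_m(\sigma_m-\sigma'_m)\in[0,2\epsilon].$$

Draw $j\sim Q$. Toss the $(\alpha/A)$-coin a Poisson($At_j$) number of times, and accept $j$ if no toss shows heads. Otherwise start again. This Poisson device is standard in exact simulation (Beskos et al., 2006).

The acceptance probability given $j$ is $e^{-\alpha t_j}$. So the output law is proportional to $Q_je^{-\alpha(\sigma_j-\sigma'_j)}$, and hence equals $q_\theta(\sigma)$. One trial reads at most $1+C\epsilon$ samples on average and succeeds with probability at least $e^{-2\alpha\epsilon}$. The expected total is at most $(1+C\epsilon)e^{2\alpha\epsilon}\le1+C'\epsilon$, since $\epsilon\le\sqrt2$. ∎

### A.9 PROOF OF THEOREM 6

Let $s^*=s(\theta^*)$ and $\delta_k=|\theta_k-\theta^*|$. For a belief $b$, put

$$r_b=\sum_k b_kr_{\theta_k},\qquad\bar\theta=\sum_k b_k\theta_k,\qquad V_i(b)=\sum_k b_k\delta_k^i.$$

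Let $\sigma$ be the commitment that FR chooses at $b$.

**Step 1: the planner explores little.** The optimal plan plays $\sigma$ and then follows a continuation that depends on the reply. Its expected regret is $r_b(\sigma)+\Gamma$, where $\Gamma$ is that of the continuation.

Consider another plan. It plays $s^*$ until Lemma 2 has simulated a reply to $\sigma$. It then follows the same continuation, using only the simulated reply and later observations. Under each $\theta_k$, the simulated reply has the correct law. So the expected regret of this plan is at most $(1+C|\sigma-s^*|)\,r_b(s^*)+\Gamma$.

Stopping this plan at the planning horizon cannot increase its regret, because one-round regrets are nonnegative. The stopped plan is a mixture of plans over which FR optimizes, since $s^*\in s(\mathcal A)$. By optimality and Lemma 1,

$$r_b(\sigma)-r_b(s^*)\le C|\sigma-s^*|\,r_b(s^*)\le C|\sigma-s^*|\,V_2(b).\tag{7}$$

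The depth plays no further role.

**Step 2: from the belief to the true regret.** Let $F=\sum_k b_k\ell_{\theta_k}-\ell_{\theta^*}$. Expanding $\nabla_\sigma\ell_\theta$ to first order in $\theta$ at $\theta^*$ gives $|\nabla F|\le C(|\bar\theta-\theta^*|+V_2)$ on $\Delta_M$. By (7),

$$r_{\theta^*}(\sigma)=[r_b(\sigma)-r_b(s^*)]-[F(\sigma)-F(s^*)]\le C(|\bar\theta-\theta^*|+V_2)\,|\sigma-s^*|.$$

Since $r_{\theta^*}(\sigma)\ge c|\sigma-s^*|^2$, it follows that $r_{\theta^*}(\sigma)\le C(|\bar\theta-\theta^*|+V_2)^2$.

Let $q^*=q_{\theta^*}(\sigma)$ and $\bar q=\sum_k b_kq_{\theta_k}(\sigma)$. A second expansion gives

$$\sum_m(\bar q_m-q^*_m)\,x_m(\sigma)=\sum_k b_k\nabla\psi_\sigma(\theta_k)-\nabla\psi_\sigma(\theta^*)=\nabla^2\psi_\sigma(\theta^*)(\bar\theta-\theta^*)+O(V_2).$$

The Hessian is at least $2c_1I$, so $|\bar\theta-\theta^*|\le C(|\bar q-q^*|+V_2)$. Pinsker's inequality and $V_2^2\le V_4$ now yield

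$$r_{\theta^*}(\sigma)\le C\big(\mathrm{KL}(q^*\|\bar q)+V_4(b)\big).\tag{8}$$

**Step 3: summation.** Let $b^n$ be the belief after $n$ rounds. The divergence in (8) is the conditional expected increase of $\ln b^n(\theta^*)$. This quantity starts at $-\ln|\mathcal A|$ and never exceeds zero. So the expected divergences sum to at most $\ln K$.

For the second term, let $n\ge1$ and

$$\rho_n=\frac{2|X_n|}{c_1n}+2\sqrt{\frac{\ln K}{c_1n}}.$$

If $\delta_k>\rho_n$, then (4) gives

$$b^n_k\le\Lambda_n(\theta_k)\le e^{-c_1n\delta_k^2/2}\le K^{-1}e^{-c_1n\delta_k^2/4},$$

and hence $b^n_k\delta_k^4\le C/(Kn^2)$. Thus $V_4(b^n)\le\rho_n^4+C/n^2$. By (3) and the boundedness of $\Theta$,

$$\mathbb EV_4(b^n)\le C\min\{1,(\ln K/n)^2\}.$$

These terms, together with $V_4(b^0)\le C$, sum to at most $C\ln K$. Summing (8) completes the proof. ∎

### A.10 PROOFS OF THE COROLLARIES

**Corollary 1.** If $d\in\{2,3\}$, take a box around the trap of Theorem 1 and apply Theorem 3.

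If $d\ge4$, the game is revealing for every $\Theta$. Fix $\alpha=1$. As $\beta\to+\infty$, we have $g_m\to0$ uniformly in $\sigma$ for every target that is not of the largest value. By Lemma 1, eventually only the most valuable targets are covered. Likewise, as $\beta\to-\infty$, only the least valuable ones are. So $s$ is nonconstant on a large box, and Theorems 4–6 apply. The minimax order is attained by FR when $K\le N$ and by FB otherwise. ∎

**Corollary 2.** The best response to the Stackelberg attacker is the minmax commitment $\sigma_m=\max\{0,1-L/v_m\}$, where $L>0$ is the value of the game. If it were blind, it would cover three distinct values, as in A.2. The strictly concave function $1-L/x$ cannot agree with an affine function at three points. So this commitment is not blind, and A.4 holds with it added to $s(\Theta)$.

Suppose that the true attacker is SUQR. Each round refutes the Stackelberg profile with probability at least $q_{\min}$, so it survives for at most $1/q_{\min}$ rounds on average. Afterwards, the one-round inequalities of A.7 and A.9 hold. Their sums are bounded as before, using the belief conditioned on the SUQR profiles.

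Suppose instead that the true attacker is Stackelberg. After $n$ rounds, each SUQR profile has likelihood at most $(1-q_{\min})^n$. So FB plays optimally from round two, and the SUQR profiles have total belief $\epsilon_n\le K(1-q_{\min})^n$.

One plan available to FR plays the minmax commitment until the Stackelberg profile is refuted, and then restarts FB on the SUQR profiles. By Theorem 5, its expected regret under the belief is at most $CK\epsilon_n$. The true one-round regret $r\le1$ of FR therefore satisfies $(1-\epsilon_n)r\le CK\epsilon_n$. Hence $r\le\min\{1,CK^2(1-q_{\min})^n\}$, which sums to at most $C\ln K$. ∎
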